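# Accidental Variable Selection in Outcome-Weighted Learning: An Exact Lasso Path and an All-or-Nothing Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented multistage outcome-weighted learning (AMOL; Liu et al., 2016) estimates a dynamic treatment regimen by minimizing ridge-penalized hinge losses. It has no sparsity penalty, yet in its original application all first-stage covariates but one received numerically zero coefficients. We identify a mechanism that produces such fits and determine when it operates. With a fixed number of features and weak treatment effects, the whole ridge path is exactly a lasso path: binary covariates enter by soft-thresholding of marginal scores, and unbounded continuous covariates never enter. With many balanced binary covariates and a small penalty, an entropy computed from the data separates two phases. In one, the fit equals a single feature. In the other, no feature has an appreciable coefficient, and we find the direction of the fit explicitly. For dense effects of order $n^{-1/2}$, the transition occurs at $2\log n\log\log n$ covariates, whatever the signal-to-noise ratio, and follows a Gumbel law in the critical window. Below the transition the fitted rule obtains a vanishing share of the attainable benefit. Above it, the rule does as well as least squares.

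## 1 Introduction

Treatment of a chronic disorder is revised as the patient's condition changes. A dynamic treatment regimen (DTR) formalizes these revisions as a sequence of decision rules, which can be estimated from a sequentially randomized trial. An estimated regimen is also read as a scientific finding: the variables it uses are taken to be those on which treatment should be tailored. It is therefore important to know whether a variable was omitted because of the data or because of the algorithm.

Outcome-weighted learning (O-learning) estimates each rule by a weighted support vector machine (SVM; Zhao et al., 2012, 2015). Liu, Wang, Kosorok, Zhao and Zeng (2016) introduced AMOL, which replaces the weights by augmented residuals and reverses the treatment label when a residual is negative. In their analysis of a trial for attention deficit hyperactivity disorder (ADHD), the first-stage rule used prior medication, a binary variable. All other normalized coefficients were below $0.0001$. This fit was sparser than that of lasso-penalized Q-learning, although AMOL has only a ridge penalty. The authors noted the sparsity without explaining it. We ask why it occurs, which variable survives, and when it stops.

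The closest earlier work concerns the degenerate SVM whose slope is zero, for which Rifkin, Pontil and Verri (1999) gave necessary and sufficient conditions. The underlying geometry of reduced convex hulls and zonotopes is due to Bennett and Bredensteiner (2000) and Bern and Eppstein (2001), among others. Linearity of the hinge loss on $[-1,1]$ is used by van Rooyen, Menon and Williamson (2015) and by Kitagawa, Sakaguchi and Tetenov (2021). Long and Servedio (2010) showed that convex losses can fail under label noise. Jaggi (2013) related the SVM to the lasso, but there lasso sparsity corresponds to few support vectors rather than few features. The asymptotic theory of Koo et al. (2008) assumes continuous features. Sharp transitions for the SVM are known when the dimension is proportional to $n$ (Kammoun and Alouini, 2020) or of order $n\log n$ (Ardeshir, Sanford and Hsu, 2021). We know of no earlier result on exact selection of features by the ridge-penalized hinge loss, or on a transition at a nearly logarithmic dimension.

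This paper makes three contributions. First, under a finite-sample condition on the weights, we obtain the entire regularization path in closed form. The condition holds with probability tending to one under weak effects, for correct and incorrect working models alike. Second, for many binary covariates we give a criterion, sharp to first order, for the fit to be a single feature, and we determine the fit on the other side of the boundary. Third, for dense local effects we find the limiting probability of each phase and show that the value of the fitted rule jumps at the transition.

Section 2 reviews AMOL and rewrites its objective. Section 3 states the main results. Section 4 treats an example with realistic effect sizes and returns to the ADHD analysis. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methodologies

### 2.1 AMOL with Linear Decision Functions

At stage $k=1,\dots,K$, let $H_k$ be the history, $A_k\in\{-1,1\}$ the treatment, $\pi_k$ its known randomization probability, and $R_k$ the reward. AMOL proceeds backward from stage $K$ with weights

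$$W_k=\frac{R_k+\widehat Q_{k+1}-\widehat s_k(H_k)}{\pi_k(A_k,H_k)}.$$

Here $\widehat s_k$ is a baseline regression. The term $\widehat Q_{k+1}$ is an augmented inverse probability weighted estimate of the future reward under the rules already fitted, and $\widehat Q_{K+1}=0$.

Fix a stage, drop its index, and put $\Gamma=AW$. When the working models and later rules are held fixed, $E[\Gamma\mid H]$ is the treatment contrast $\tau(H)$. Our results use the weights only through $\Gamma$. They therefore cover both versions of AMOL and the original O-learning.

The feature vector is $X=(B,V)$. Its binary part is $B=(B_0,\dots,B_{p-1})\in\{-1,1\}^p$, where $B_0=1$ is the intercept. Its continuous part is $V\in\mathbb R^q$, with $q=0$ allowed. The fitted rule is $\operatorname{sign}(\widehat\theta^TX)$, where $\widehat\theta$ minimizes

$$\mathbb P_n\big[|\Gamma|\,\{1-\operatorname{sign}(\Gamma)\theta^TX\}^+\big]+\lambda\|\theta^\circ\|^2. \tag{1}$$

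In (1), $\mathbb P_n$ is the average over $n$ independent subjects, $\|\cdot\|$ is the Euclidean norm, and $\theta^\circ$ is $\theta$ with its intercept set to zero. We write $x^\pm=\max(\pm x,0)$. A fixed SVM cost parameter corresponds to $\lambda$ of order $1/n$.

We measure a decision function $f$ by

$$\mathcal E(f)=E[\tau\operatorname{sign}f]\,/\,E|\tau|,$$

with expectations over a new subject. This is its gain in value over a coin toss, as a fraction of the largest possible gain.

### 2.2 The Hinge Loss as a Barrier

Define a finite measure and its first moment by

$$\mu=n^{-1}\sum_{i=1}^n|\Gamma_i|\,\delta_{\operatorname{sign}(\Gamma_i)X_i},\qquad c=\int y\,d\mu(y)=\mathbb P_n[\Gamma X].$$

Write $c=(c_B,c_V)$. The entry $c_0$ estimates the average treatment effect, and the other entries are marginal interaction scores. Since $(1-t)^+=1-t+(t-1)^+$, the objective (1) differs by a constant from

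$$F(\theta)=\int(\theta^Ty-1)^+d\mu(y)-c^T\theta+\lambda\|\theta^\circ\|^2. \tag{2}$$

Thus $\theta$ is a minimizer if and only if some function $a$ satisfies

$$\mathbf 1\{\theta^Ty>1\}\le a(y)\le\mathbf 1\{\theta^Ty\ge1\},\qquad \int a(y)\,y\,d\mu(y)=c-2\lambda\theta^\circ. \tag{3}$$

Under weak effects $c$ is small, while outcome noise keeps the mass of $\mu$ away from zero. The integral in (2) then acts as a barrier against $\theta^Ty>1$. On a cube, the constraint that $\theta^Ty\le1$ for all $y$ is $\|\theta\|_1\le1$. The question is when this barrier is exact.

Let $M\ge M'$ be the two largest of $|c_0|,\dots,|c_{p-1}|$. If $M=|c_j|>M'$, we call $\operatorname{sign}(c_j)B_j$ *the stump*. For $j=0$ it treats everyone alike.

## 3 Theoretical Results

Our first result is deterministic, so the weights may have been estimated in any way. For $\rho>0$, let

$$\kappa(\rho)=\min_{b\in\{-1,1\}^p}\ \inf_{\|u\|=1}\ \mu\{y:\ y_B=b,\ u^Ty_V\ge\rho\}.$$

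When $q=0$, omit the condition on $y_V$ and set $c_V=0$.

**Theorem 3.1.** *Suppose that $c_0\ne0$ and that $\kappa(\rho)>M$ for some $\rho>\|c_V\|/|c_0|$. Then, for every $\lambda\ge0$, the minimizers of (1) are exactly the vectors $(\beta,0)$ for which $\beta$ maximizes $c_B^T\beta-\lambda\|\beta^\circ\|^2$ subject to $\|\beta\|_1\le1$. For $\lambda>0$ the minimizer is unique, with*

$$\widehat\beta_j=\frac{\operatorname{sign}(c_j)(|c_j|-\nu)^+}{2\lambda}\quad(1\le j<p),\qquad \widehat\beta_0=\operatorname{sign}(c_0)\Big(1-\sum_{j=1}^{p-1}|\widehat\beta_j|\Big), \tag{4}$$

*where $\nu=\min\{t\ge|c_0|:\sum_{j=1}^{p-1}(|c_j|-t)^+\le2\lambda\}$. If $0\le2\lambda<M-M'$, the fit is the stump.*

The statement holds for all $\lambda$ at once, so cross-validation cannot avoid it. No continuous covariate enters anywhere on the path. Neither does a binary covariate with $|c_j|\le|c_0|$.

To show that the hypothesis is typical under weak effects, we assume the following.

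**(C.1)** $\Gamma=\Gamma^0+\epsilon_n\Gamma^1$, where $(X,\Gamma^0,\Gamma^1)$ has a fixed law with $E[(|\Gamma^0|+|\Gamma^1|)^2\|X\|^2]<\infty$. Almost surely, $E[\Gamma^0\mid X]=0$ and $P(\Gamma^0\ne0\mid X)>0$. The support of $X$ is $\{1\}\times\{-1,1\}^{p-1}\times\mathbb R^q$.

The covariates may be dependent and the working models may be wrong.

**Corollary 3.2.** *Under (C.1), the hypothesis of Theorem 3.1 holds with probability tending to one in each of these cases:*

*(i) $\epsilon_n=O(n^{-1/2})$;*

*(ii) $E\Gamma^1\ne0$ and $|\epsilon_n|\le\epsilon_0$, where $\epsilon_0>0$ depends only on the law in (C.1).*

*This remains true for estimated weights with $\mathbb P_n|\widehat\Gamma-\Gamma|=o_P(1)$ and $\mathbb P_n[(\widehat\Gamma-\Gamma)X]=o_P(n^{-1/2}+|\epsilon_n|)$.*

*Suppose these conditions hold at every stage, for every fixed choice of later rules that depend only on binary features. Then, with probability tending to one, Theorem 3.1 applies at all $K$ stages of AMOL, however the penalties are chosen.*

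For example, let $\tau=hV/\sqrt n$ with $V$ standard normal and independent of $B$. However large the constant $h$ is, the fitted rule has $\mathcal E=0$ with probability tending to one.

Theorem 3.1 needs observations in every cell of the cube, so it says nothing once $p>\log_2n$. The sparsity persists beyond that point. To find where it ends, define for $r\in[-1,1]^p$

$$\mathcal I(r)=\sum_j\iota(r_j),\qquad \iota(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x).$$

This is the relative entropy of independent signs with means $r_j$ with respect to fair signs. We assume the following, where the law of $(X,\Gamma)$ may change with $n$.

**(C.2)** $q=0$, $2\le p\le n^{1/50}$, and $E\Gamma^4\le\Lambda$. For both signs and every $x\in\{1\}\times\{-1,1\}^{p-1}$,
$$\Lambda^{-1}\le2^pE[\Gamma^\pm\mathbf 1\{X=x\}]\le\Lambda.$$

This covers independent balanced covariates with heteroscedastic noise and nonlinear effects. Put $L=\log(1/M)$ and $\delta=L^{-1/10}$.

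**Theorem 3.3.** *There are constants $C,M_0>0$, depending only on $\Lambda$, such that the following holds with probability tending to one, uniformly over laws satisfying (C.2). If $M\le\min(M_0,1/p)$, then for all $0\le\lambda\le n^{-3/5}$:*

*(a) If $\mathcal I(c/M)\le L-L^{3/5}$ and $M'\le(1-\delta)M$, the stump is the unique minimizer of (1).*

*(b) If $\mathcal I((1-\delta)c/M)\ge L+L^{3/5}$, every minimizer $\widehat\theta$ is nonzero and satisfies*
$$\|\widehat\theta\|_\infty\le CL^{-9/20}\|\widehat\theta\|.$$
*Moreover, there is $\nu\in[M/(1-\delta),\,2\sqrt M]$ with $|\mathcal I(c/\nu)-\log(1/\nu)|\le L^{3/5}$ such that*
$$\Big\|\frac{\widehat\theta}{\|\widehat\theta\|}-\frac z{\|z\|}\Big\|\le CL^{-1/20},\qquad z_j=\operatorname{artanh}(c_j/\nu).$$

To first order, the boundary is therefore $\mathcal I(c/M)=\log(1/M)$. Away from this boundary and from near ties, there is no phase in which a few features share most of the weight. Since $x^2/2\le\iota(x)\le x^2\log2$, the entropy is comparable to $\|c\|^2/M^2$, the effective number of competing features.

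Our last theorem evaluates the criterion when there are many small effects.

**(C.3)** $q=0$, $p\to\infty$ and $p\le n^{1/50}$. The covariates $B_1,\dots,B_{p-1}$ are independent fair signs, and $\Gamma=\tau(X)+\xi$. The noise $\xi$ is independent of $X$ and has a fixed law with mean zero, variance $\sigma_0^2>0$ and finite fourth moment. The contrast is $\tau(X)=\sigma_1n^{-1/2}N^TX$, where $\sigma_1\ge0$ is fixed and $N$ is a standard normal $p$-vector drawn once, independently of everything else.

A balanced trial with additive errors and the oracle baseline gives $\Gamma$ of this form. The case $\sigma_1=0$ is that of no treatment effect. Let $\widehat\theta_{LS}$ be the least squares coefficient of $\Gamma$ on $X$. Define $\omega_n=1-\exp(-e^{-x_n})$, where

$$x_n=\frac12\Big\{\frac p{\log n}-2\log p+\log\log p+\log\pi+\frac12\Big\}.$$

**Theorem 3.4.** *Under (C.3) there are events $S_n$ and $D_n$, with $P(S_n)=\omega_n+o(1)$ and $P(D_n)=1-\omega_n+o(1)$, on which the following hold uniformly over $0\le\lambda\le n^{-3/5}$ and over minimizers of (1).*

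*(a) On $S_n$, the fit is exactly the stump, and the cosine between $\widehat\theta$ and $\widehat\theta_{LS}$ is $o_P(1)$. If $\sigma_1>0$, then $\mathcal E(\widehat\theta^TX)=o_P(1)$.*

*(b) On $D_n$, that cosine is $1-o_P(1)$. If $\sigma_1>0$, then*
$$\mathcal E(\widehat\theta^TX)=\frac{\sigma_1}{\sqrt{\sigma_0^2+\sigma_1^2}}+o_P(1).$$

*For any fixed $\eta>0$, we have $\omega_n\to1$ if $p\le(2-\eta)\log n\log\log n$, and $\omega_n\to0$ if $p\ge(2+\eta)\log n\log\log n$.*

Least squares attains the limit in (b) on both sides of the transition. The hinge loss attains it only when there are enough covariates. The required number does not depend on $\sigma_1/\sigma_0$, so reducing the noise variance by a constant factor does not move the transition.

## 4 Application

The constant $\epsilon_0$ in Corollary 3.2 is conservative. A direct calculation shows that exact selection also occurs at ordinary effect sizes.

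**Proposition 4.1.** *Let $X=(1,B_1,V)$, where $B_1$ is a fair sign and $V$ is an independent standard normal variable. Consider a one-stage trial with randomization probabilities bounded away from zero and*
$$R=m_0(X)+A\tau(X)/2+e,\qquad\tau(X)=0.3B_1+V/3,$$
*where $e$ is standard normal and independent of $(X,A)$. Use any fixed baseline $s(X)$ with $E(s-m_0)^2<\infty$, and any $\lambda_n\to0$. Then $\widehat\theta=(0,1,0)$ with probability tending to one.*

Here the optimal rule is linear and $V$ is the stronger effect modifier. Nevertheless $V$ receives coefficient zero, even with the oracle baseline. The fitted rule gives the worse treatment to a fraction $\Phi(-0.9)\approx18\%$ of patients.

The first stage of the ADHD analysis in Liu et al. (2016) had three binary covariates and a baseline symptom score. The reported fit, supported on one binary covariate, has the form that our results predict. We have not reanalyzed those data, and prior medication may well be the best tailoring variable. Proposition 4.1 shows, however, that the zero coefficients alone do not establish that the other variables are unimportant.

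## 5 Discussion

When the weights are noisy, the hinge loss imposes an $\ell_1$ constraint on binary features. We have determined the resulting fit, the point at which the constraint gives way, and the fit beyond that point. These results do not conflict with the consistency theory of Liu et al. (2016), which concerns Gaussian kernels. They concern the linear rules used when coefficients are to be interpreted.

The mechanism depends on the linearity of the loss on $[-1,1]$. With the squared hinge loss, consider the solution of $\mathbb P_n[|\Gamma|XX^T]\theta+\lambda\theta^\circ=c$. It is a minimizer whenever its fitted values lie in $[-1,1]$, and it involves no thresholding. Refitting with that loss is thus a simple check on a sparse AMOL rule.

Theorems 3.3 and 3.4 concern nearly uniform binary designs and small penalties. Their error terms vanish only at logarithmic rates, so $\omega_n$ should not be used as a numerical approximation for a small trial. Unbalanced or strongly dependent covariates in growing dimension remain open. So do feature sets containing interactions, for which the $\ell_1$ ball is replaced by another polytope.

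## APPENDIX

**Proof of Theorem 3.1.** Let $G(\beta)=\lambda\|\beta^\circ\|^2-c_B^T\beta$, and note that $|c_0|\le\nu\le M$.

For $\lambda>0$, the vector (4) has $\ell_1$ norm one and minimizes $G(\beta)+\nu\|\beta\|_1$ coordinate by coordinate. For the intercept, this holds because $\widehat\beta_0=0$ whenever $\nu>|c_0|$. For $\lambda=0$ we have $\nu=M$, and the same is true of $\widehat\beta=\operatorname{sign}(c_j)e_j$ with $|c_j|=M$. In both cases,

$$G(\beta)\ge G(\widehat\beta)-\nu(\|\beta\|_1-1)\quad\text{for all }\beta.$$

Given $\theta=(\beta,\gamma)$, put $t=\|\beta\|_1+\rho\|\gamma\|-1$. Choose $b$ with $b^T\beta=\|\beta\|_1$ and a unit vector $u$ with $\gamma=\|\gamma\|u$. On the corresponding set in the definition of $\kappa$, we have $\theta^Ty-1\ge t$. The integral in (2) is therefore at least $\kappa(\rho)t^+$, and

$$F(\theta)-G(\widehat\beta)\ge\{\kappa(\rho)t^+-\nu t\}+(\nu\rho-\|c_V\|)\|\gamma\|.$$

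Both terms are nonnegative, and both vanish only if $t=0$ and $\gamma=0$. Since $F(\beta,0)=G(\beta)$ on the $\ell_1$ ball, the first claim follows.

For $\lambda>0$, strict convexity determines $\widehat\beta^\circ$, and $c_0\ne0$ then determines $\widehat\beta_0$. The claim about the stump follows from (4), or directly if $\lambda=0$. ∎

**Proof of Corollary 3.2.** We have
$$\mu(S)=\mathbb P_n[\Gamma^+\mathbf 1\{X\in S\}+\Gamma^-\mathbf 1\{-X\in S\}].$$
Let $\mu^0$ and $\kappa^0$ be the population versions computed with $\Gamma^0$. By (C.1), $E[(\Gamma^0)^\pm\mid X]>0$. Hence $u\mapsto\mu^0\{y_B=b,\ u^Ty_V>\rho\}$ is positive and lower semicontinuous on the unit sphere, which gives $\kappa^0(\rho)>0$ for every $\rho$. The uniform law of large numbers for halfspaces yields

$$\kappa(\rho)-M\ge\kappa^0(\rho)-2|\epsilon_n|E|\Gamma^1|-o_P(1).$$

In case (i), pass to a subsequence on which $\sqrt n\epsilon_n$ converges. Then $\sqrt nc$ has a Gaussian limit whose intercept coordinate is nondegenerate. Thus $\|c_V\|/|c_0|=O_P(1)$, and taking $\rho$ large proves the claim.

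In case (ii), it remains to treat subsequences with $\sqrt n|\epsilon_n|\to\infty$. On these, $c/\epsilon_n\to E[\Gamma^1X]$ in probability. It suffices to take
$$\rho=1+\frac{\|E[\Gamma^1V]\|}{|E\Gamma^1|},\qquad \epsilon_0=\frac{\kappa^0(\rho)}{3E|\Gamma^1|}.$$

The stated perturbations of the weights change none of these limits. Finally, there are only finitely many rules that depend on binary features alone. A union bound over the later rules, followed by backward induction, gives the $K$-stage statement. ∎

**Two lemmas on the cube.** Let $U$ be the uniform law on $\{-1,1\}^p$. We use
$$\iota'=\operatorname{artanh},\qquad \iota''\ge1,\qquad \iota(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$
Since $\int_{-1}^1\operatorname{artanh}^2x\,dx=\pi^2/6$, the Cauchy–Schwarz inequality gives

$$|\mathcal I(r)-\mathcal I(r')|\le2p\,\|r-r'\|_\infty^{1/2}. \tag{A.1}$$

The first lemma is a form of Cramér's tilting argument. Dyer, Füredi and McDiarmid (1992) used the same relation between entropy and halfspace probabilities.

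**Lemma A.1.** *If $0<\eta<1$, $\|r\|_\infty\le1-\eta$ and $h\ne0$, then*
$$U\{h^Ty>h^Tr\}\ge\frac\eta{32}\exp\Big\{-\mathcal I(r)-8\sqrt{\mathcal I(r)/\eta}\Big\}.$$

*Proof.* Take expectations under the product law $U_r$ with mean $r$, and let $Z=h^T(y-r)$. We have $E(y_j-r_j)^4\le4(1-r_j^2)\le(4/\eta)(1-r_j^2)^2$. Hence $EZ^4\le(4/\eta)(EZ^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,

$$U_r(Z>0)\ge\frac{(E|Z|)^2}{4EZ^2}\ge\frac{(EZ^2)^2}{4EZ^4}\ge\frac\eta{16}.$$

The log density $\ell=\log(dU_r/dU)$ has mean $\mathcal I(r)$ and variance
$$\sum_j(1-r_j^2)\operatorname{artanh}^2r_j\le\|r\|^2\le2\mathcal I(r).$$
By Chebyshev's inequality, it exceeds $\mathcal I(r)+8\sqrt{\mathcal I(r)/\eta}$ with probability at most $\eta/32$. Now use $U(Z>0)=E[e^{-\ell}\mathbf 1\{Z>0\}]$. ∎

The second lemma is a version of the local tail bound of Devroye and Lugosi (2008, Theorem 2.1), which builds on Benjamini, Kalai and Schramm (2003).

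**Lemma A.2.** *If $\alpha=U\{\theta^Ty>t\}\in(0,1)$ and $h>0$, then*
$$U\{\theta^Ty\ge t+h\}\le\frac{4\|\theta\|^2\alpha}{h^2\log(1/\alpha)}.$$

*Proof.* Let $f=(\theta^Ty-t)^+$, and let $y^{(j)}$ be $y$ with coordinate $j$ reversed. The logarithmic Sobolev inequality on the cube (Gross, 1975) states that

$$E_U\Big[f^2\log\frac{f^2}{E_Uf^2}\Big]\le\sum_jE_U\big[\{(f(y)-f(y^{(j)}))^+\}^2\big].$$

The right side is at most $4\|\theta\|^2\alpha$. By Jensen's inequality, the left side is at least $E_Uf^2\log(1/\alpha)$. Finally, $E_Uf^2\ge h^2U\{\theta^Ty\ge t+h\}$. ∎

**Proof of Theorem 3.3.**

*Step 1: reduction to a deterministic problem.* Let $\mathcal S$ consist of all open or closed halfspaces and their intersections with single facets $\{y_j=\pm1\}$.

We use the Vapnik–Chervonenkis relative deviation bounds (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). They imply that, for a class of events with shatter coefficient $\Delta$, with probability at least $1-2/n$ every event $E$ in the class satisfies

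$$P(E)\le2\mathbb P_n(E)+4\varepsilon,\qquad\mathbb P_n(E)\le2P(E)+4\varepsilon,\qquad\varepsilon=n^{-1}\log\{4n\Delta(2n)\}.$$

For the events $\{|\Gamma|>t,\ \operatorname{sign}(\Gamma)X\in S\}$ with $t\ge0$ and $S\in\mathcal S$, we have $\varepsilon=O(p\log n/n)$. Integrate these inequalities over $0\le t\le n^{1/3}$. The fourth moment bound gives
$$P(\max_i|\Gamma_i|>n^{1/3})\le\Lambda n^{-1/3},\qquad E(|\Gamma|-n^{1/3})^+\le\Lambda/n.$$
By (C.2), $E\mu$ has density between $1/\Lambda$ and $\Lambda$ with respect to $U$. Put $\Lambda_1=2\Lambda$ and $\zeta=n^{-3/5}$. Then, with probability tending to one,

$$\Lambda_1^{-1}U(S)-\zeta\le\mu(S)\le\Lambda_1U(S)+\zeta\quad\text{for all }S\in\mathcal S. \tag{A.2}$$

Since $E\Gamma^\pm\ge1/(2\Lambda)$, the variance of $\Gamma$ is bounded below. The Berry–Esseen theorem then gives $M\ge|c_0|\ge n^{-0.54}$ with probability tending to one. On this event,

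$$p\sqrt{\zeta/M}\le n^{-1/100}\le e^{-L/100}. \tag{A.3}$$

The remaining steps use only (A.2), (A.3), $p\le1/M$ and $\lambda\le\zeta$. We make $L$ large by choosing $M_0$ small, and $C$ denotes constants depending only on $\Lambda$. By (A.1) and (A.3), changing each coordinate of an argument by $O(\zeta/M)$ changes $\mathcal I$ by at most one. Reversing the sign of a coordinate preserves all these conditions.

*Step 2: proof of (a).* We may assume $c_k=M$. Put $\tilde c=c-2\lambda e_k^\circ$ and $r=\tilde c/\tilde c_k$. Then $0<\tilde c_k\le M$, $r_k=1$, $|r_j|\le1-\delta/2$ for $j\ne k$, and $\mathcal I(r)\le L-L^{3/5}+1$. The directional derivative of $F$ at $e_k$ is

$$F'(e_k;h)=\int_{y_k=1}(h^Ty)^+d\mu-\tilde c_k\,h^Tr.$$

It suffices to show that this is positive for all $h\ne0$. That is clear if $h^Tr<0$. It also holds for positive multiples of $e_k$, because $\mu\{y_k=1\}>M$ by (A.2).

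In the remaining case $h^Tr\ge0$ and $h$ is not a multiple of $e_k$. Let $S=\{y_k=1,\ h^Ty>h^Tr\}$. Lemma A.1, applied to the other coordinates, gives

$$U(S)\ge\frac\delta{128}\exp\big\{-L+L^{3/5}-1-8\sqrt2\,L^{11/20}\big\}\ge Me^{L^{3/5}/2}.$$

So $\mu(S)>M$ by (A.2), and $F'(e_k;h)>\{\mu(S)-\tilde c_k\}h^Tr\ge0$. This proves (a).

*Step 3: the multiplier has small mass.* For (b), let $\theta$ be a minimizer and let $a$ satisfy (3). Put $\tilde c=c-2\lambda\theta^\circ$ and $\nu=\int a\,d\mu$. We have $\theta\ne0$, since otherwise $a=0$ and $c=0$. Also

$$\nu\le\int a\,\theta^Ty\,d\mu=\theta^T\tilde c\le\|\theta\|\|c\|\le\|\theta\|\sqrt M. \tag{A.4}$$

Suppose $\|\theta\|>2$. Then $a=1$ on $\{\theta^Ty\ge\|\theta\|/2\}$, which has $U$-measure at least $3/32$ by the Paley–Zygmund inequality. By (A.2), the integral in (A.4) is at least $\|\theta\|/C$, a contradiction.

Thus $\|\theta\|\le2$ and $\|\tilde c-c\|\le4\zeta$. Since $\|\tilde c\|_\infty\le\nu$, we obtain

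$$M/2\le\nu\le2\sqrt M.$$

The barycenter $r=\tilde c/\nu$ lies in $[-1,1]^p$ and satisfies $\theta^Tr\ge1$.

*Step 4: an entropy bound.* Let $v_j=\operatorname{artanh}\{(1-p^{-2})r_j\}$ and $g(y)=1+v^T(y-r)$. Since $p\le e^L$, we have $|v_j|\le2L$ and $g\le1+4pL$. Using $g^+\le e^{g-1}$ and (A.1),
$$E_Ug^+\le e^{-\mathcal I((1-p^{-2})r)}\le e^{2-\mathcal I(r)}.$$
Therefore, by (A.2),

$$\nu=\int ag\,d\mu\le\int_0^{1+4pL}\mu\{g>t\}\,dt\le\Lambda_1e^{2-\mathcal I(r)}+(1+4pL)\zeta.$$

The last term is at most $\nu/2$ by (A.3). Hence

$$\mathcal I(r)\le\log(1/\nu)+C\le L+C. \tag{A.5}$$

If $\nu<M/(1-\delta)$, then $\mathcal I(r)\ge\mathcal I((1-\delta)\tilde c/M)\ge L+L^{3/5}-1$, contradicting (A.5). Thus

$$\nu\ge M/(1-\delta),\qquad\|c/\nu\|_\infty\le1-\delta,\qquad\|r\|_\infty\le1-\delta/2.$$

*Step 5: no coefficient is large.* Fix $j$ with $\theta_j\ne0$; we may assume $\theta_j>0$. Let $T=\sum_{l\ne j}\theta_ly_l$ and $\alpha=U\{T>1-\theta_j\}$. Since $a=1$ on $\{y_j=1,\ T>1-\theta_j\}$, (A.2) gives $\alpha\le4\Lambda_1\nu$. In the other direction,

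$$\frac{\delta\nu}4\le\frac{\nu(1-r_j)}2=\int_{y_j=-1}a\,d\mu\le\Lambda_1U\{T\ge1+\theta_j\}+\zeta.$$

So $U\{T\ge1+\theta_j\}\ge\delta\nu/(8\Lambda_1)$. In particular $\alpha>0$, and $\log(1/\alpha)\ge L/3$ by Step 3. Lemma A.2 with $h=2\theta_j$ now yields

$$\theta_j^2\le\frac{C\|\theta\|^2}{\delta L}=CL^{-9/10}\|\theta\|^2. \tag{A.6}$$

This is the first claim in (b).

*Step 6: the direction of the fit.* Let $u$ minimize $\mathcal I$ over the polytope
$$\{u:\ \|u\|_\infty\le1-\delta/4,\ \theta^Tu\ge1\},$$
which contains $r$. By Lagrange duality, there is $t>0$ such that each $u_j$ is $\tanh(t\theta_j)$ truncated at $\pm(1-\delta/4)$.

Since $a=1$ on $\{\theta^Ty>\theta^Tu\}$, this set has $U$-measure at most $2\Lambda_1\nu$. Apply Lemma A.1 at $u$, using $\mathcal I(u)\le\mathcal I(r)\le2L$. Together with (A.5), this gives

$$\log(1/\nu)-CL^{11/20}\le\mathcal I(u)\le\mathcal I(r)\le\log(1/\nu)+C.$$

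As $\|r-c/\nu\|\le8\zeta/M$, it follows that $|\mathcal I(c/\nu)-\log(1/\nu)|\le L^{3/5}$. Strong convexity and the optimality of $u$ give $\|r-u\|^2\le2\{\mathcal I(r)-\mathcal I(u)\}$, and so

$$\|c/\nu-u\|^2\le L^{3/5}.$$

Let $J=\{j:|u_j|=1-\delta/4\}$. For $j\in J$ we have $|c_j/\nu-u_j|\ge\delta/2$, so $|J|\le4L^{4/5}$. Outside $J$ we have $t\theta_j=\operatorname{artanh}u_j$, and $\operatorname{artanh}$ has derivative at most $4/\delta$ on the relevant interval. On $J$ we use (A.6) and $|z_j|\le\log(2/\delta)$. Altogether,

$$\|t\theta-z\|^2\le16L^{4/5}+8L^{4/5}\big\{CL^{-9/10}\|t\theta\|^2+\log^2(2/\delta)\big\}.$$

Since $\|z\|^2\ge\|c/\nu\|^2\ge\mathcal I(c/\nu)\ge L/4$, the right side is at most $CL^{-1/10}\max(\|t\theta\|,\|z\|)^2$. Normalizing the two vectors completes the proof. ∎

**Proof of Theorem 3.4.** We have $\sup_x|\tau(x)|=o_P(1)$. Conditionally on $N$, condition (C.2) therefore holds with a fixed $\Lambda$, except on an event of vanishing probability. Let $S_n$ and $D_n$ be the events on which the hypotheses and conclusions of Theorem 3.3(a) and (b), respectively, hold.

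*Gaussian approximation.* We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Let $\chi_i$ be independent centered vectors in $\mathbb R^p$, and put $b=pt^{-3}\sum_iE\|\chi_i\|^3$. Then $\sum_i\chi_i$ can be coupled within distance $3t$ of a centered Gaussian vector with the same covariance, except with probability $O(b\{1+|\log b|/p\})$.

Take $\chi_i=n^{-1/2}\xi_iX_i$ and $t=n^{-1/8}$, so that $b=O(p^{5/2}n^{-1/8})\to0$. Also $\|\mathbb P_nXX^T-I_p\|=O_P(p/\sqrt n)$. It follows that, for a standard normal vector $N'$ independent of $N$,

$$\|\sqrt nc-\sigma Z\|=O_P(n^{-1/8}),\qquad\sigma Z=\sigma_1N+\sigma_0N',\qquad\sigma^2=\sigma_0^2+\sigma_1^2.$$

Let $m\ge m'$ be the two largest of the $|Z_j|$. Then $L=\frac12\log n+O_P(\log\log n)$, and $M\le\min(M_0,1/p)$ with probability tending to one. By (A.1), replacing $c/M$ with $Z/m$ changes the entropies in Theorem 3.3 by $o_P(1)$. The classical limit theorem for Gaussian extremes gives

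$$P\{m^2\le2\log p-\log\log p-\log\pi+2x\}\to\exp(-e^{-x}) \tag{A.7}$$

uniformly in $x$. It also shows that $m^2-m'^2$ converges in law to a positive variable.

*Probabilities of the phases.* By passing to subsequences, we may treat two cases. If $p>\log^2n$, then $x_n\to\infty$ and
$$\mathcal I(Z/(2m))\ge\frac{\|Z\|^2}{8m^2}\gg L.$$
So $P(D_n)\to1$.

If $p\le\log^2n$, then $m^2\delta=o_P(1)$. Hence $M'\le(1-\delta)M$ with probability tending to one. On $[-1,1]$ we have $\iota(x)=x^2/2+x^4/12+O(x^6)$. For $\varrho\in\{1,1-\delta\}$, this gives

$$\mathcal I(\varrho Z/m)=\frac p{2m^2}\Big\{1+\frac1{2m^2}+o_P(m^{-2})\Big\}=\frac p{2\{m^2-1/2+o_P(1)\}}.$$

Also $L\pm L^{3/5}=\frac12\log n\,\{1+o_P(m^{-2})\}$. The entropy conditions in (a) and (b) thus become, respectively,

$$m^2\ge\frac p{\log n}+\frac12+o_P(1)\qquad\text{and}\qquad m^2\le\frac p{\log n}+\frac12+o_P(1).$$

By (A.7), their probabilities are $\omega_n+o(1)$ and $1-\omega_n+o(1)$. The last sentence of the theorem follows from the definition of $x_n$.

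*Directions.* The cosine between $\widehat\theta_{LS}$ and $c$ tends to one. On $S_n$, the cosine between $\widehat\theta$ and $c$ is $M/\|c\|=O_P(\sqrt{\log p/p})$.

On $D_n$ we use
$$|\operatorname{artanh}x-x|\le|x|^3+|x|^5\log(2/\delta),\qquad |x|\le1-\delta.$$
Since $|c_j|/\nu\le|c_j|/M$, it follows that

$$\frac{\|z-c/\nu\|^2}{\|c/\nu\|^2}\le\frac2{\|c\|^2}\sum_jc_j^2\Big\{\frac{c_j^4}{M^4}+\log^2(2/\delta)\frac{c_j^8}{M^8}\Big\}=O_P(m^{-4}+m^{-8}\log^2L).$$

On $D_n$ we have $p\ge L$, because $\mathcal I\le p\log2$. The bound is therefore $o_P(1)$, and it does not depend on $\nu$. Theorem 3.3(b) now shows that the cosine between $\widehat\theta$ and $c$ tends to one.

*Values.* Let $\sigma_1>0$. Since $\|N\|_\infty/\|N\|\to0$, we have $E|N^TX|\sim\sqrt{2/\pi}\,\|N\|$, where the expectation is over $X$. Any stump thus has $|\mathcal E|\le\|N\|_\infty/E|N^TX|=o_P(1)$.

On $D_n$, also $\|\widehat\theta\|_\infty/\|\widehat\theta\|\to0$. Apply the bivariate Lindeberg theorem to
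$$\big(N^TX/\|N\|,\ \widehat\theta^TX/\|\widehat\theta\|\big).$$
The second moments equal one, which gives uniform integrability. Hence $\mathcal E(\widehat\theta^TX)$ equals the cosine between $N$ and $\widehat\theta$, up to $o_P(1)$. This has the same limit as the cosine between $N$ and $Z$, namely $\sigma_1/\sigma$. ∎

**Proof of Proposition 4.1.** Put $G=B_1V$ and $Y=B_1X=(B_1,1,G)$. Then $G$ is standard normal and independent of $B_1$. The directional derivative of $F$ at $(0,1,0)$ converges, uniformly over unit vectors $h$, to

$$\Psi(h)=E[w\,(h^TY)^+]-h^T\bar c,\qquad w=E[(\Gamma B_1)^+\mid X],\qquad\bar c=(0,\,0.3,\,1/3).$$

The first term is the support function of the convex set $\mathcal Z=\{E[aY]:0\le a\le w\}$. It suffices to show that $\bar c$ is interior to $\mathcal Z$.

Let $\psi(x)=E(x+e)^+$, which is at least $(2\pi)^{-1/2}+x/2$ by convexity. With $u=m_0-s$,

$$w=\psi(\tau B_1/2+u)+\psi(\tau B_1/2-u)\ge\sqrt{2/\pi}+0.15+G/6>0.947+G/6.$$

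The function $a=\mathbf 1\{G>\Phi^{-1}(0.7)\}$ is feasible, because $\Phi^{-1}(0.7)=0.524\ldots$. It gives the point $(0,\,0.3,\,0.347\ldots)$.

The function $a=0.6\cdot\mathbf 1\{G>0\}$ gives $(0,\,0.3,\,0.239\ldots)$. This point is interior, because on $\{G>0\}$ the function $a$ is bounded away from both $0$ and $w$, and $Y$ spans $\mathbb R^3$ there. Since $\bar c$ lies strictly between the two points, it is interior as well. ∎
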